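# Computing an Equilibrium of Multi-User Computation Offloading over Heterogeneous Channels Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-theoretic offloading schemes for mobile-edge computing replace an NP-hard centralized problem by the search for a Nash equilibrium. We show that this search is itself hard when the channels are heterogeneous. We study the offloading game of Chen, Jiao, Li and Fu with channel-dependent bandwidths and gains. A pure Nash equilibrium always exists, but finding an exact one is PLS-complete when the number of channels is part of the input and the data are written in binary. This holds even if the noise is white, each user has one gain on at most four channels and zero gain elsewhere, and the bandwidths are polynomially bounded integers with a constant number of distinct values. It also holds if every user reaches every channel and its gains differ by at most 1%. The core of the proof is the PLS-completeness of single-move local search for quadratic load balancing on restricted related machines. We also obtain PLS-completeness for a contention model with channel-dependent rates and execution times, and for weighted congestion games on parallel links with linear latencies and player-specific constants.

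## I. Introduction

Mobile-edge computing lets a device hand a demanding task to a server near its base-station. The benefit depends on the uplink rate, and hence on which other devices transmit on the same channel. Each user must decide whether to offload and, if so, where to transmit.

Chen, Jiao, Li and Fu [1] proved that maximizing the number of users who benefit from offloading is NP-hard. They proposed instead to let users play best responses until a Nash equilibrium is reached. Their convergence bound assumes integer received powers and thresholds, and it grows with the magnitudes of these numbers. Their simulations show a nearly linear number of updates.

The approach relies on equilibria being easy to find. In [1] the channels are interchangeable. In practice, carriers have different widths, and a device may support only some of them. This raises two questions: 1) does an equilibrium still exist? 2) can any efficient algorithm find one?

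The first answer is yes. The second is no, unless every problem in the local search class PLS can be solved in polynomial time. Our results are the following.

- *Structure of the Game:* For arbitrary bandwidths, gains and noise powers, the game has the finite improvement property, and finding a pure equilibrium is in PLS. This part adapts a known sum-capacity potential [5].
- *Hardness of Load Balancing:* It is PLS-complete to find an assignment of jobs to restricted related machines in which no single move lowers the weighted sum of squared loads. Each job needs at most four permitted machines, and the speeds are polynomially bounded.
- *Hardness of Offloading:* Finding an exact pure equilibrium is PLS-complete. With $N$ users and any fixed $\eta>0$, a constant number of distinct bandwidths in $[1,N^\eta]$ suffices. We prove a similar result for contention access with channel-dependent rates and execution times.

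The hard instances have many channels, and their received powers span an exponential range. The results concern exact equilibria, and they do not assert hardness for the interchangeable channels of [1].

Sections II and III describe the model and the game. Section IV contains the main reduction, and Section V applies it to offloading. Section VI treats contention access. Section VII discusses earlier work, and Section VIII concludes.

## II. System Model

There are users $\mathcal N=\{1,\dots,N\}$ and channels $\mathcal M=\{1,\dots,M\}$. User $n$ chooses $a_n=0$ to compute locally, or $a_n=m\in\mathcal M$ to offload over channel $m$. All input data are rational numbers written in binary.

### A. Communication Model

Channel $m$ has bandwidth $B_m>0$ and noise power $\varpi_m>0$. The noise is *white* if $\varpi_m/B_m$ does not depend on $m$. User $n$ has transmission power $q_n>0$ and gain $g_{n,m}\ge0$ on channel $m$. Put $Q_{n,m}=q_ng_{n,m}$. If $a_n=m$, its rate is

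$$
r_n(\boldsymbol a)=B_m\log_2\left(1+\frac{Q_{n,m}}{\varpi_m+\sum_{i\ne n:\,a_i=m}Q_{i,m}}\right). \tag{1}
$$

The model of [1] is the case in which $B_m$, $\varpi_m$ and $g_{n,m}$ do not depend on $m$.

### B. Computation Model

We keep the overheads of [1]. User $n$ weighs time and energy by $\lambda_n^t,\lambda_n^e\in[0,1]$, not both zero. Local computing takes time $t_n^{\rm loc}$ and energy $e_n^{\rm loc}$, so its overhead is

$$Z_n^{\rm loc}=\lambda_n^tt_n^{\rm loc}+\lambda_n^ee_n^{\rm loc}.$$

Offloading requires uploading $b_n>0$ units of data. It also incurs an execution time $t_n^{\rm exe}$ and a tail energy $e_n^{\rm tail}$. Its overhead is $A_n/r_n(\boldsymbol a)+Z_n^{\rm fix}$, where

$$A_n=(\lambda_n^t+\lambda_n^eq_n)b_n,\qquad Z_n^{\rm fix}=\lambda_n^tt_n^{\rm exe}+\lambda_n^ee_n^{\rm tail}.$$

A zero rate gives infinite overhead. A user with $Z_n^{\rm loc}\le Z_n^{\rm fix}$ always prefers local computing, so we remove such users.

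## III. Multi-User Computation Offloading Game

### A. Game Formulation

Let $Z_n(\boldsymbol a)$ be the overhead of user $n$. A profile is a (pure) *Nash equilibrium* if no user can strictly lower its overhead by changing only its own decision.

A problem in PLS [3] asks for a local optimum. An initial solution, the objective value, and a better neighbor (if one exists) must be computable in polynomial time. A PLS-reduction maps instances forward and solutions backward in polynomial time, and it takes local optima to local optima. Finding a locally maximum cut of a weighted graph is a standard complete problem [4].

### B. Structural Properties

Define the *reservation rate* $\rho_n=A_n/(Z_n^{\rm loc}-Z_n^{\rm fix})$. Let $U_n(\boldsymbol a)$ equal $\rho_n$ if $a_n=0$, and $r_n(\boldsymbol a)$ otherwise. In both cases $Z_n=A_n/U_n+Z_n^{\rm fix}$, so each user seeks to maximize $U_n$.

**Theorem 1.** *The game has the finite improvement property and a Nash equilibrium. Finding one is in PLS.*

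*Proof.* Let

$$
\Phi(\boldsymbol a)=\sum_{m}B_m\log_2\Big(\varpi_m+\sum_{n:\,a_n=m}Q_{n,m}\Big)+\sum_{n:\,a_n=0}\rho_n. \tag{2}
$$

Deleting user $n$ lowers $\Phi$ by exactly $U_n(\boldsymbol a)$. A unilateral move therefore changes $\Phi$ and $U_n$ by the same amount, which proves the first claim.

This change has the form $B\log_2x-B'\log_2x'$ with rational data, since $\rho_n=\rho_n\log_22$. We use the following case of the Baker–Wüstholz theorem [6]. Let $x,x'$ be positive rationals and $k,k'$ integers, with all numerators, denominators and $|k|,|k'|$ at most $Y$, where $Y\ge3$. Then $k\ln x-k'\ln x'$ is zero or has absolute value at least $\exp(-c\ln^3Y)$, for an absolute constant $c$.

Every nonzero change is thus at least $2^{-p}$ in absolute value, with $p$ polynomial in the input length. So we can compare a user's options in polynomial time. Take the improving moves as the neighborhood, and take $\Phi$ computed to within $2^{-p-2}$ as the objective. The local optima of this PLS problem are the equilibria. ∎

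The potential (2) replaces the quadratic potential of [1], which relies on the channels being interchangeable.

## IV. Quadratic Load Balancing

At low signal-to-noise ratio, (2) is governed by its second-order term. This leads to the following problem.

**Definition 1.** In *quadratic load balancing*, user $n$ has a weight $w_n>0$ and a nonempty set of permitted channels. Channel $m$ has a slope $\alpha_m>0$. An assignment puts each user on a permitted channel, and $L_m$ is the total weight on channel $m$. We seek an assignment in which no move of one user lowers $\sum_m\alpha_mL_m^2$.

In scheduling terms, the channels are restricted related machines with speeds $1/\alpha_m$.

During the construction we also allow a constant $h_m$ on each channel, and we minimize $\sum_m(\alpha_mL_m^2/2+h_mL_m)$. Adding user $n$ to channel $m$ raises this objective by $w_n$ times

$$
C_{n,m}=\alpha_m\Big(\sum_{i\ne n:\,a_i=m}w_i+\frac{w_n}2\Big)+h_m. \tag{3}
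$$

We call $C_{n,m}$ the *cost* of $n$ on $m$, and $\alpha_mw_i$ the *contribution* of $i$ to $m$. A user thus pays the contributions of the others, half of its own, and the constant. An assignment is locally optimal exactly when every user is on a cheapest permitted channel.

### A. A Graded Satisfiability Problem

To keep the slopes polynomially bounded, we start from a problem whose weights vary slowly across the instance.

**Definition 2.** A *graded formula* consists of $K\ge2$ clauses, each with at most four literals on distinct variables. Clause $e$ has weight $K^{2k_e}$ for an integer $k_e\ge0$, and $|k_e-k_{e'}|\le28$ whenever $e$ and $e'$ share a variable. A truth assignment is locally optimal if no single flip lowers the total weight of the violated clauses.

**Lemma 1.** *Finding a local optimum of a graded formula is PLS-hard.*

*Proof.* We reduce from the PLS-complete problem FLIP [3]. A circuit gives each binary word $y$ an integer value $0\le\operatorname{val}(y)<2^\kappa$, and we seek a word whose value no bit flip increases. Let $\operatorname{succ}(y)$ be the first better neighbor of $y$, or $y$ itself if there is none.

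*Registers.* We use registers $1,\dots,\ell$, where $\ell=3(\kappa+1)$. They form consecutive blocks of three, labeled $k=\kappa,\kappa-1,\dots,0$. The registers of block $k$ have *increments* $\Delta_i=0,2^k,2^k$, in this order. Register $i$ holds a flag $f_i$ and a word $y_i$. It is *flagged* if $f_i=1$.

Let $\beta_i$ be the largest value held by a flagged register among $i-3,i-2,i-1$, or $0$ if there is none. Register $i$ *accepts* $y$ if $\operatorname{val}(y)\ge\beta_i+\Delta_i$.

The *proposal* of register $i$ is $\hat y_i=\operatorname{succ}(y)$, where $y$ is the best word held by a flagged register $j$ with $1\le|j-i|\le4$. Ties are broken by index, and $y$ is the zero word if there is no such register.

Call the registers *stable* if

- (a) every flagged register accepts its own word, and
- (b) no unflagged register accepts its proposal.

We claim that if the registers are stable, then some proposal solves FLIP. Since $\operatorname{val}(\hat y_i)\ge\beta_i$, condition (b) forces every register of increment $0$ to be flagged. Consecutive flagged registers are therefore at most three apart. By (a), the value of each flagged register exceeds that of the preceding flagged register by at least its increment.

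We show by downward induction on $k$ that every block contains an unflagged register. This holds for block $\kappa$ because all values are below $2^\kappa$. Suppose that register $i$ of block $k+1$ is unflagged, so that $\Delta_i=2^{k+1}$. If all of block $k$ were flagged, its last register would have value at least $\beta_i+2\cdot2^k$. That register is within distance four of $i$. Hence $i$ would accept its proposal, contrary to (b).

Now let $i$ be an unflagged register of block $0$, with proposal $\operatorname{succ}(y)$. Its increment is $1$, so $\operatorname{val}(\operatorname{succ}(y))\le\beta_i\le\operatorname{val}(y)$. Thus $\hat y_i=y$ solves FLIP, which proves the claim.

*The formula.* Give each register $i$ a straight-line Boolean program of polynomial length. Each instruction defines one *cell* from at most two arguments. The program reads another register $j$ only through cells defined as $f_j$, or as the conjunction of $f_j$ with one bit of $y_j$. It has two parts.

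The first part computes $\hat y_i$, and its output cells are the bits of $y_i$. The second part reads these bits, reads registers $i-3,i-2,i-1$ afresh, and computes a cell $\mathrm{acc}_i$ stating whether $i$ accepts $y_i$. It uses no other cell of the first part.

All cells and flags are variables of the formula. Within one register, let $E_l$ be the statement that cell $l$ agrees with its instruction. Add a variable $o_l$ for each cell, and let $o_0$ be the constant $1$. Put $G=K^2$ and $\gamma_i=G^{2(\ell-i)}$. Register $i$ has the following penalties.

| Type | Penalized event | Weight |
|---|---|---|
| 1 | $o_{l-1}\wedge\neg E_l$, for each $l$ | $\gamma_i$ |
| 2 | $\neg o_l$, for each $l$ | $G\gamma_i$ |
| 3 | $o_l\wedge\neg E_{l'}$, for each $l'\le l$ | $G^2\gamma_i$ |
| 4 | $\neg f_i$ | $G^{11}\gamma_i$ |
| 5 | $f_i\wedge\neg\mathrm{acc}_i$, and $f_i\wedge\neg E_l$ for each $l$ in the second part | $G^{12}\gamma_i$ |

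Each event involves at most four variables. We encode it by one clause for each offending assignment of those variables. The number $K$ of clauses does not depend on the weights. A variable of register $i$ occurs only in penalties of registers within distance four. The exponents of $G$ in clauses that share a variable therefore differ by at most $12+16=28$, so the formula is graded.

*Local optima are stable.* Fix a local optimum. Comparing types 1–3 shows that $o_l=1$ exactly when $E_1,\dots,E_l$ all hold.

Apart from its own penalties of types 4 and 5, the flag $f_i$ occurs only in types 1 and 3 of registers within distance four, and in type 5 of later registers. Each such clause weighs at most $G^{10}\gamma_i$, so together they weigh less than $G^{11}\gamma_i$. Hence $f_i=1$ exactly when $\mathrm{acc}_i=1$ and every $E_l$ of the second part holds. This gives (a).

Let $f_i=0$, and suppose that $E_l$ is the first false statement of register $i$. Flipping cell $l$ removes a penalty of type 1. It creates no penalty in register $i$, because $f_i=0$ and $o_{l'}=0$ for all $l'\ge l$. It changes no statement of another register, because $f_i=0$. This contradicts local optimality.

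So all statements of register $i$ hold, and $y_i=\hat y_i$. Since $f_i=0$, we must have $\mathrm{acc}_i=0$. This gives (b). ∎

The point of the lemma is that each register compares values only with its neighbors. No variable has to trade an exponentially large weight against a small one.

### B. Design of the Reduction

Fix a graded formula in which every variable occurs. We write $u\in e$ if variable $u$ occurs in clause $e$. The reduction has three kinds of main users.

- The *variable user* $u$ chooses between two channels $V_u^0$ and $V_u^1$. Its choice is the truth value $x_u$. For $u\in e$, let $F_{e,u}$ be the one of these channels that makes the literal of $u$ in $e$ false.
- The *connector* $j_{e,u}$ chooses between $F_{e,u}$ and a new channel $P_{e,u}$, called a *port*.
- The *clause user* $z_e$ chooses among the ports $P_{e,u}$ with $u\in e$.

Call $e$ *critical for* $u\in e$ if all its other literals are false. We would like $j_{e,u}$ to be on $F_{e,u}$ exactly when $e$ is critical for $u$. The variable user would then face the weights of the formula. The difficulty is that connectors disturb one another and can remain in the wrong place. We correct their positions with a circuit built from much lighter users.

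*Gates.* The circuit is an acyclic multigraph of gates. Each gate is a user with two permitted channels: its own *home*, and a *post*. It is *active* when it is at home. Lemma 2 will show that gates obey the following rules at a local optimum.

- An *ordinary gate* with threshold $t\ge1$ is active exactly when fewer than $t$ incoming arcs come from active gates. For $t=1$ this is NOR, so these gates can compute any Boolean function.
- A *sensor* is active exactly when no incoming arc comes from an active gate and a designated *watched user* is on its post.

*Selection.* For each $u$, a sensor without inputs has post $V_u^1$ and watches $u$. It reports $x_u$.

Call $u$ *improvable* if flipping it lowers the violated weight. Call it *selected* if it is improvable and shares no clause with an improvable variable of smaller index. Each clause contains at most one selected variable. If any variable is improvable, then some variable is selected.

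Put

$$s_e=K^{k_e},\qquad s_u=\min_{e\ni u}s_e,\qquad n_{e,u}=(s_e/s_u)^2.$$

Clause $e$ has weight $s_e^2$, and $n_{e,u}$ is an integer of size at most $K^{56}$. Write $[\cdot]$ for an indicator. Then $u$ is improvable exactly when

$$
\sum_{e\ni u}n_{e,u}\big([e\text{ is satisfied}]+[e\text{ is satisfied only by }u]\big)<\sum_{e\ni u}n_{e,u}. \tag{4}
$$

Each indicator depends on at most four variables. One gate with parallel incoming arcs tests (4). Two further layers of NOR gates give a gate $\mathrm{sel}_u$ that is active exactly when $u$ is selected.

*Port control.* Each port $P_{e,v}$ is the post of six gates.

One is a sensor that watches $z_e$ and has the single input $\mathrm{sel}_v$.

Another is an ordinary gate called the *balancer*. We wire it to be on the port exactly when some $u\in e\setminus\{v\}$ is selected and $e$ is critical for $u$.

The remaining four are ordinary gates called *trimmers*. If no variable of $e$ is selected, they all stay at home. Otherwise, let $u\in e$ be selected. Put $\sigma=1$ if $e$ is critical for $u$, and $\sigma=-1$ if not. Call $e$ *settled* if

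$$z_e\text{ is on }P_{e,u}\iff\sigma=1.$$

The circuit can test this, because $z_e$ is on $P_{e,u}$ exactly when no sensor of another port of $e$ is active. We wire the trimmers so that the number of them on each port is

$$
\begin{cases}
2-\sigma&\text{on }P_{e,v},\ v\ne u,\\
2-2\sigma&\text{on }P_{e,u},\text{ if }e\text{ is not settled},\\
2+\sigma&\text{on }P_{e,u},\text{ if }e\text{ is settled}.
\end{cases} \tag{5}
$$

Each balancer and trimmer computes a function of at most twelve signals, so it needs only a NOR circuit of constant size. Every gate whose post has not been specified gets a private post.

The circuit has size polynomial in $K$ and constant depth. Give each gate a layer $d(g)\in\{1,\dots,D\}$, where $D$ is an absolute constant and arcs lead to strictly higher layers. Put all port sensors and balancers in one layer. Put the trimmers, which have no outgoing arcs, in layer $D$.

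Each gate is built for a variable $u$ or for a port $P_{e,u}$, and we call $u$ its *owner*. The owners of the two ends of an arc are equal or share a clause.

### C. Weights and Slopes

Let $H$ be a power of $K$, with exponent bounded by an absolute constant, such that

$$H\ge100,\qquad H\ge\text{the number of arcs},\qquad H\ge2\sum_{e\ni u}n_{e,u}\quad\text{for all }u.$$

Then $s_e/s_u\le\sqrt H$ for $u\in e$. In particular, $s_u/s_v\le H$ when $u$ and $v$ share a clause. Every gate threshold is at most $H$. Define

$$W_u=H^{5D+3}s_u,\qquad J_e=H^{5D+2}s_e,\qquad T_e=Hs_e.$$

Note that $J_e\le W_u/10$ for $u\in e$. For a gate $g$ with owner $u$, write $s_g=s_u$ and $W_g=W_u$. The weights are as follows.

| User | Weight |
|---|---|
| variable user $u$ | $W_u$ |
| connector $j_{e,u}$ | $s_e^2/s_u=n_{e,u}s_u$ |
| clause user $z_e$ | $Hs_e$ |
| trimmer of $P_{e,u}$ | $H^{-5D-1}n_{e,u}s_u$ |
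| any other gate $g$ | $H^{-5d(g)}s_g$ |

Every gate, including a trimmer, has weight at most $H^{-5d(g)}s_g$.

*Variable channels.* Both channels of $u$ have slope $1$ and constant $-W_u/2$.

*Ports.* The port $P_{e,u}$ has slope $W_u/(Hs_e)$. On it, the clause user contributes $W_u$, the connector contributes $J_e$, and each trimmer contributes $T_e$. The sensor and the balancer have the same contribution, which we call $S_{e,u}$. The constant of the port is

$$-W_u/2-J_e/2-S_{e,u}-2T_e.$$

*Private posts.* These have slope $1$. Their constants make the gate's cost zero.

*Homes.* The home of $g$ has slope $\alpha_g=H^{7D+6+3d(g)}$. Let $\Lambda_g$ be the contribution of $g$ there. The constant of the home is $-\Lambda_g/2-c_g$. Here $c_g=0$ for a sensor, and $c_g=(2t-1)W_g$ for an ordinary gate with threshold $t$.

*Arcs.* Each arc $g\to g'$ is a user of weight $2W_{g'}/\alpha_{g'}$. It chooses between the homes of $g$ and $g'$.

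### D. Analysis of Local Optima

Fix a locally optimal assignment of the constructed instance.

**Lemma 2.** *Every gate obeys its rule from Section IV-B.*

*Proof.* On the home of $g$, an incoming arc contributes $2W_g$. An outgoing arc $g\to g'$ contributes

$$2W_{g'}\alpha_g/\alpha_{g'}\le2W_g/H^2.$$

So the outgoing arcs together contribute at most $W_g/10$, and all arcs together contribute at most $2HW_g$. Also $0\le c_g\le2HW_g$.

Consider an arc $g\to g'$. Since $g$ is not a trimmer,

$$\Lambda_g=H^{7D+6-2d(g)}s_g\ge H^3W_g,\qquad\Lambda_{g'}\le\Lambda_g/H.$$

The arc's cost on the home of $g$ is within $2HW_g\le\Lambda_g/10$ of $\Lambda_g/2$ if $g$ is active, and of $-\Lambda_g/2$ otherwise. Its cost on the home of $g'$ has absolute value at most

$$\Lambda_{g'}/2+2HW_{g'}\le\Lambda_g/10.$$

Hence the arc is on the home of $g'$ exactly when $g$ is active.

Suppose that $k$ incoming arcs of a gate $g$ come from active gates. By the above, its cost at home lies in

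$$[\,2kW_g-c_g,\ 2kW_g-c_g+W_g/10\,]. \tag{6}$$

Its cost on a private post is zero. On a variable channel or a port, its cost is within $W_g/10$ of $W_g/2$ if the variable user or clause user is present, and of $-W_g/2$ otherwise. Indeed, on a variable channel the remaining terms total at most $Hs_g$. On a port, the connector accounts for $\pm J_e/2$, and each of the six gates contributes at most $H^{-6}W_g$.

For an ordinary gate, (6) is at most $-0.9W_g$ when $k<t$, and at least $W_g$ when $k\ge t$. For a sensor, it lies in $[0,W_g/10]$ when $k=0$, and it is at least $2W_g$ otherwise. Comparison with the cost on the post gives both rules. ∎

By induction over the layers, the circuit therefore behaves as designed.

**Lemma 3.** *Let $u$ be selected and let $u\in e$. Then $j_{e,u}$ is on $F_{e,u}$ exactly when $e$ is critical for $u$.*

*Proof.* For $v\in e$, let $\pi_v\in\{0,1,2\}$ count the sensor and balancer present on $P_{e,v}$, and let $\tau_v$ count the trimmers present. Put

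$$\nu_v=(\pi_v-1)S_{e,v}+(\tau_v-2)T_e.$$

By (3), the relevant costs are

$$
\begin{aligned}
j_{e,v}\text{ on }F_{e,v}:&\quad W_v\big([v\text{ is on }F_{e,v}]-\tfrac12\big)+\xi_v,\\
j_{e,v}\text{ on }P_{e,v}:&\quad W_v\big([z_e\text{ is on }P_{e,v}]-\tfrac12\big)+\nu_v,\\
z_e\text{ on }P_{e,v}:&\quad J_e\big([j_{e,v}\text{ is on }P_{e,v}]-\tfrac12\big)+\nu_v.
\end{aligned}
$$

Here $\xi_v$ comes from connectors and the variable sensor, so

$$0\le\xi_v\le Hs_v/2+H^{-5}s_v<T_e.$$

Since $u$ is the only selected variable of $e$, the sensor of $P_{e,u}$ is on that port and its balancer is not. Thus $\pi_u=1$.

Suppose that $e$ is not settled. There are two cases.

*Case 1: $\sigma=1$.* Then $z_e$ is on a port $P_{e,v}$ with $v\ne u$. The sensor of this port is at home and its balancer is present, so $\pi_v=1$. By (5), $\nu_v=-T_e$ and $\nu_u=-2T_e$.

Since $e$ is critical for $u$, user $v$ is on $F_{e,v}$. So $j_{e,v}$ would pay at least $W_v/2$ there, against $W_v/2-T_e$ on its port. It is therefore on its port. Then $z_e$ pays $J_e/2-T_e$, but it would pay at most $J_e/2-2T_e$ on $P_{e,u}$. This is a contradiction.

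*Case 2: $\sigma=-1$.* Then $z_e$ is on $P_{e,u}$, and some $v\ne u$ has a true literal in $e$. The sensor of $P_{e,v}$ is present and its balancer is absent, so $\pi_v=1$. By (5), $\nu_v=T_e$ and $\nu_u=2T_e$.

User $v$ is not on $F_{e,v}$, and $\xi_v<T_e$. So $j_{e,v}$ is on $F_{e,v}$. Then $z_e$ pays at least $-J_e/2+2T_e$, but it would pay $-J_e/2+T_e$ on $P_{e,v}$. This is again a contradiction.

Hence $e$ is settled, and $\nu_u=\sigma T_e$. If $\sigma=1$, then $j_{e,u}$ would pay $W_u/2+T_e$ on its port and strictly less on $F_{e,u}$. If $\sigma=-1$, it would pay $-W_u/2-T_e$ on its port and strictly more on $F_{e,u}$. ∎

**Theorem 2.** *Quadratic load balancing is PLS-complete. This holds even if each user has at most four permitted channels and all slopes lie in $\{1,K,\dots,K^{c_0}\}$, where $K\le N$ is an integer and $c_0$ is an absolute constant.*

*Proof.* Membership in PLS is immediate. For hardness, take a local optimum of the constructed instance, and suppose that $x$ is not locally optimal for the formula. Then some variable $u$ is selected.

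By Lemma 3, the connectors on $V_u^b$ have total weight

$$\frac1{s_u}\sum\big\{s_e^2:\ e\ni u\text{ is violated when }x_u\text{ is set to }b\big\}.$$

This is an integer multiple of $s_u$. The cost of $u$ on $V_u^b$ equals this quantity, plus at most $H^{-5}s_u$ from the sensor. Since $u$ is improvable, switching channels lowers its cost by at least $s_u-H^{-5}s_u>0$. This is a contradiction, so $x$ is locally optimal.

It remains to remove the constants. Add one number to all $h_m$ so that they become positive. This changes no comparison of costs. Then replace $h_m$ by a new user of weight $h_m/\alpha_m$ whose only permitted channel is $m$.

All numbers have polynomial bit length, and every slope is a power of $K$ between $1$ and $H^{10D+6}$. There are $K$ clause users, so $K\le N$. Lemma 1 completes the proof. ∎

The key idea is the use of unequal slopes. The circuit must be light enough not to hold a variable user in place, yet strong enough to override the interference among connectors. A steep port lets a very light trimmer do both.

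Both unequal slopes and restricted access are needed in Theorem 2. With equal slopes, the local optima are the equilibria of restricted identical links, which can be found in polynomial time [17]. With unrestricted access, insert the users in decreasing order of weight, each on a cheapest channel. The last user placed on channel $m$ satisfies $\alpha_m(L_m-w/2)\le\alpha_{m'}(L_{m'}+w/2)$ for all $m'\ne m$, and so does every heavier user on $m$.

## V. Complexity and Convergence Analysis

### A. Finding an Equilibrium Is PLS-Complete

**Theorem 3.** *Fix $\eta>0$ and a rational $\theta\in[0,1)$. Finding a pure Nash equilibrium of the offloading game is PLS-complete, even under all of the following restrictions:*

1. *The noise is white, all transmission powers equal $1$, and users care only about time.*
2. *Each user $n$ has a gain $g_n$ on at most four channels and gain $\theta g_n$ on all others.*
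3. *The bandwidths are integers in $[1,N^\eta]$, and the number of distinct bandwidths is bounded by an absolute constant.*

*Proof.* Membership is Theorem 1. For hardness, take an instance from Theorem 2, and let $\bar\alpha$ be its largest slope. Add users confined to one extra channel of slope $1$ until $N^\eta\ge\bar\alpha$. Polynomially many suffice.

Scale the weights to be even integers. Then all costs (3), now with $h_m=0$, are integers. Put

$$X=\bar\alpha\sum_nw_n,\qquad\delta=\frac{1-\theta}{2X^2},$$

and set

$$B_m=\bar\alpha/\alpha_m,\qquad\varpi_m=1/\alpha_m,\qquad q_n=1,\qquad g_n=\delta w_n.$$

User $n$ has gain $g_n$ on its permitted channels and $\theta g_n$ elsewhere. Finally, set $\lambda_n^t=1$, $\lambda_n^e=0$, $t_n^{\rm loc}=2$, $t_n^{\rm exe}=1$ and $b_n=\bar\alpha\delta w_n/2$. Then $\rho_n=b_n$, and restrictions 1–3 hold.

Let $r_n^0=\bar\alpha\delta w_n/\ln2$. If user $n$ is on a permitted channel $m$ and receives interference $\delta\mu$, then (1) gives

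$$
\frac{r_n}{r_n^0}=\frac1{w_n}\int_0^{w_n}\frac{dt}{1+\delta\alpha_m(\mu+t)}. \tag{7}
$$

In every profile, $\alpha_m(\mu+t)\le X$. So the ratio in (7) is at least $1-\delta X>\max\{\theta,1/2\}$. A channel that is not permitted gives rate at most $\theta r_n^0$, and $\rho_n<r_n^0/2$. At an equilibrium, therefore, every user is on a permitted channel.

In profiles of this kind, $\mu$ is the total weight of the other users on $m$. Applying $1-y\le1/(1+y)\le1-y+y^2$ in (7) gives

$$1-\delta C_{n,m}\le\frac{r_n}{r_n^0}\le1-\delta C_{n,m}+\delta^2X^2.$$

A move to a permitted channel that lowers the cost lowers it by at least $1$. Since $\delta X^2<1$, such a move strictly raises the rate. Every equilibrium is thus a local optimum of the load balancing instance. ∎

For $\theta=0$, each user has a single received power, as in [1]. The only changes to that model are unequal bandwidths, with proportional noise, and restricted access. For $\theta=0.99$, every user reaches every channel with almost the same gain. In both cases all users offload at equilibrium, so channel selection alone causes the hardness.

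### B. Convergence Analysis

The algorithm of [1] starts with all users computing locally. In each decision slot, one randomly chosen user who can improve plays a best response. By Theorem 1, this rule still terminates on heterogeneous channels, and each slot can be simulated in polynomial time.

**Corollary 1.** *Consider any protocol whose initialization and slots can be simulated in polynomial time. Suppose that, on all instances of Theorem 3, it reaches an exact equilibrium in a number of slots polynomial in the input length. Then every PLS problem can be solved in polynomial time. If a randomized protocol meets this bound in expectation, then every PLS problem can be solved in expected polynomial time.*

*Proof.* Apply the reduction, simulate the protocol until an equilibrium appears, and decode it. ∎

The corollary covers other update orders, simultaneous updates and centralized computation. It does not cover approximate equilibria. If users move only to gain at least $\varepsilon$ in $U_n$, then by (2) the process started from local computing makes at most

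$$\frac1\varepsilon\sum_mB_m\log_2\Big(1+\sum_nQ_{n,m}/\varpi_m\Big)$$

moves.

The potential (2) also gives a consequence for the allocation of indivisible goods. With additive utilities $v_m$ and entitlements $B_m$, the *weighted Nash welfare* is $\prod_mv_m^{B_m}$. We consider allocations that give every good to an agent who values it positively.

**Corollary 2.** *It is PLS-hard to find such an allocation whose weighted Nash welfare no transfer of one good increases. This holds even if the entitlements are polynomially bounded integers and each good has one value for at most four agents and value zero for the rest.*

*Proof.* Use the construction of Theorem 3 with $\theta=0$. The channels are the agents, and user $n$ is a good of value $g_n$ to its permitted channels. For each $m$, add a good of value $\varpi_m$ to agent $m$ alone. The base-two logarithm of the welfare is then (2). By the last step of the proof of Theorem 3, every local optimum solves the load balancing instance. ∎

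## VI. Extension to Wireless Contention Model

Chen et al. also consider channels that are shared in proportion to contention weights $w_n>0$. We study a version in which channel $m$ has data rate $R_m>0$ and leads to a server that executes task $n$ in time $t_{n,m}>0$. Users care only about time. The overhead of user $n$ is $t_n^{\rm loc}$ locally, and on channel $m$ it is

$$
\frac{b_n}{R_mw_n}\sum_{i:\,a_i=m}w_i+t_{n,m}. \tag{8}
$$

Multiplying the overheads of user $n$ by $w_n/b_n$ turns (8) into $L_m/R_m+c_{n,m}$, and the local overhead into a constant $c_{n,0}$. Apart from the local option, this is a weighted congestion game on parallel links with linear latencies and player-specific additive constants [9].

**Theorem 4.** *Finding a pure Nash equilibrium is PLS-complete for the contention game (8). It is also PLS-complete for weighted congestion games on parallel links with linear latencies and player-specific additive constants. In both cases, a constant number of distinct rates with polynomially bounded ratio suffices.*

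*Proof.* As in [9], the rational-valued function

$$\sum_m\frac1{R_m}\sum_{i\le j:\,a_i=a_j=m}w_iw_j+\sum_nw_nc_{n,a_n}$$

is a weighted potential. Both problems are therefore in PLS.

For hardness, take an instance from Theorem 2 and put $X=\bar\alpha\sum_nw_n$, where $\bar\alpha$ is the largest slope. Set $b_n=w_n$ and $R_m=1/\alpha_m$. On permitted channels, let $t_{n,m}=X-\alpha_mw_n/2$. Let all other execution times, and all local times, equal $3X$.

A permitted channel then has overhead $C_{n,m}+X\le2X$, and every other option has overhead at least $3X$. So the equilibria are exactly the local optima of the load balancing instance, with or without the local option. ∎

## VII. Related Work

Chen [2] introduced the single-channel offloading game, and Chen et al. [1] extended it to interchangeable channels. The hardness result of [1] concerns centralized optimization. Jošilo and Dán [10] computed equilibria in polynomial time in a different offloading model with several access points. Li et al. [11] and Yan et al. [12] use the term PLS-complete when arguing that their best-response algorithms run in polynomial time, which is a different assertion from the hardness proved here. Perlaza et al. [5] used the logarithmic potential for base-station selection. In (2) we only add the reservation rates.

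Fabrikant et al. [13] proved PLS-completeness for general congestion games, and Ackermann et al. [14] for network games with linear latencies. Mavronicolas et al. [9] introduced congestion games with player-specific constants. They gave the potential used in Section VI and proved PLS-completeness for unweighted symmetric network games. Fotakis et al. [15] proved PLS-completeness for linear weighted games on series-parallel networks, using exponential weights and slopes. They also proved it for multi-commodity networks with identity latencies. In all of these hardness results, a strategy consists of many resources. In Theorems 2–4, a user occupies a single channel and sees the others only through its total load.

For parallel links, polynomial-time equilibrium algorithms are known for unweighted users [14], for weighted users with unrestricted access [16], and for restricted identical links [17]. Dumrauf et al. [18] proved PLS-completeness for makespan scheduling with a neighborhood that moves many jobs at once. Siialov et al. [19] recently studied the existence of equilibria under resource-dependent weights. We know of no earlier hardness result for the single-move problem of Theorem 2.

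Our proof borrows two established devices. Enforcing a circuit through geometrically decreasing weights goes back to Krentel [7] and to Schäffer and Yannakakis [4]. Holding one verified solution fixed while another is recomputed appears in those works and in that of Skopalik and Vöcking [8]. The additional device here is the port control of Lemma 3, which lets a light circuit transmit clause weights exactly through users that each occupy one channel.

## VIII. Conclusion

The multi-user offloading game keeps its pure equilibria on heterogeneous channels, but finding an exact one is PLS-complete. Polynomially bounded differences in bandwidth suffice, together with either restricted access or a 1% variation in gain. A polynomial convergence guarantee for this model must therefore restrict the instances or accept approximate equilibria, unless all of PLS is tractable.

Our reduction needs a bandwidth ratio that grows with the instance. It does not determine whether hardness persists for a fixed pair of bandwidths, such as 5 MHz and 10 MHz.

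## References

[1] X. Chen, L. Jiao, W. Li, and X. Fu, "Efficient multi-user computation offloading for mobile-edge cloud computing," *IEEE/ACM Trans. Networking*, 2016. arXiv:1510.00888.

[2] X. Chen, "Decentralized computation offloading game for mobile cloud computing," *IEEE Trans. Parallel and Distributed Systems*, 2015. arXiv:1404.3200.

[3] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Computer and System Sciences*, 1988.

[4] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Computing*, 1991.

[5] S. M. Perlaza, E. V. Belmega, S. Lasaulce, and M. Debbah, "On the base station selection and base station sharing in self-configuring networks," in *VALUETOOLS*, 2009.

[6] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, 1993.

[7] M. W. Krentel, "Structure in locally optimal solutions," in *FOCS*, 1989.

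[8] A. Skopalik and B. Vöcking, "Inapproximability of pure Nash equilibria," in *STOC*, 2008.

[9] M. Mavronicolas, I. Milchtaich, B. Monien, and K. Tiemann, "Congestion games with player-specific constants," in *MFCS*, 2007.

[10] S. Jošilo and G. Dán, "Selfish computation offloading for mobile cloud computing in dense wireless networks," arXiv:1604.05460, 2016.

[11] N. Li, J.-F. Martinez-Ortega, and G. Rubio, "Distributed joint offloading decision and resource allocation for multi-user mobile edge computing: A game theory approach," arXiv:1805.02182, 2018.

[12] J. Yan, N. Li, Z. Zhang, A. X. Liu, J. F. Martinez, and X. Yuan, "Game theory based joint task offloading and resources allocation algorithm for mobile edge computing," arXiv:1912.07599, 2019.

[13] A. Fabrikant, C. H. Papadimitriou, and K. Talwar, "The complexity of pure Nash equilibria," in *STOC*, 2004.

[14] H. Ackermann, H. Röglin, and B. Vöcking, "On the impact of combinatorial structure on congestion games," *J. ACM*, 2008.

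[15] D. Fotakis, V. Kandiros, T. Lianeas, N. Mouzakis, P. Patsilinakos, and S. Skoulakis, "Node Max-Cut and computing equilibria in linear weighted congestion games," arXiv:1911.08704, 2019.

[16] D. Fotakis, S. Kontogiannis, E. Koutsoupias, M. Mavronicolas, and P. Spirakis, "The structure and complexity of Nash equilibria for a selfish routing game," in *ICALP*, 2002.

[17] M. Gairing, T. Lücking, M. Mavronicolas, and B. Monien, "Computing Nash equilibria for scheduling on restricted parallel links," in *STOC*, 2004.

[18] D. Dumrauf, B. Monien, and K. Tiemann, "Multiprocessor scheduling is PLS-complete," in *HICSS*, 2009.

[19] G. Siialov, A. Suzdaltsev, and I. Zhukov, "Congestion games with resource-dependent weights and weight-scaled payoff functions," arXiv:2612.37137, 2026.
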